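# Self-certified Tuple-Wise Learning with Rare Matches: Rate-Optimal Certificates for Identity-Based Tuple Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tuple-wise learning, the labels of individual points determine the label of a tuple. In re-identification one tuple label is very rare, since few pairs show the same person. The PAC-Bayes bound of Zhou, Lei and Kabán averages over all tuples, and so says little about errors on the rare ones. We study the risk conditional on the tuple label, for i.i.d. points and bounded losses. We give a fully empirical PAC-Bayes certificate and a lower bound on every valid certificate for finite hypothesis classes. When the tuple label depends only on which identities coincide, the two match in worst-case additive slack at every identity distribution, up to constants depending only on the tuple size $m$. For example, take $N$ equally likely identities, $e^B$ hypotheses and failure probability $e^{-L}\le 1/40$. Certifying the same-identity risk to a small constant slack then takes $\Theta(B+N^{1-1/m}(B^{1/m}+L))$ points, whereas the existing bound needs $\Omega(N^{m-1}(B+L))$. Certificates that use complexity and confidence only through their usual sum $B+L$ cannot attain this rate.

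**Keywords:** Tuple-wise Learning · PAC-Bayes · Lower Bounds · Re-identification

## 1 Introduction and Related Work

A self-certified learner uses one sample both to choose a predictor and to bound its risk. Zhou, Lei and Kabán [17] extended this approach to losses on $m$-tuples, with person re-identification (Re-ID) as the application. Their Theorem 1 states that, given $n$ i.i.d. points, with probability at least $1-\delta$ the one-sided binary KL divergence between the empirical and true risks of every posterior $\mathbb Q$ is at most

$$\frac{1}{\lfloor n/m\rfloor}\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{\binom nm+1}{\delta}\Big).\tag{1}$$

In their model, a pair has label 1 if its two points have the same identity. With $N$ equally likely identities, the predictor that always answers "different" has risk $1/N$. This is about $10^{-3}$ at the scale of their datasets, although that predictor recognises nobody. A useful certificate must therefore control the risk *conditional on the tuple label*, such as the false non-match rate. The risk of a triplet loss is also conditional, since the anchor and the positive must share an identity.

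One can apply (1) to the loss restricted to the tuples of interest and divide by their probability. For same-identity pairs, the result is vacuous until $n$ is of order $N(\mathrm{KL}+\ln(1/\delta))$. We ask how far this can be improved by any method.

Our contributions are as follows. All constants depend only on $m$.

- We give a fully empirical PAC-Bayes bound on the conditional risk, for any symmetric label rule and any bounded loss (Theorem 1). The KL term pays for dependence among the observed tuples. Only the confidence term pays for tuples that unobserved points could create.
- We prove a lower bound on every valid certificate, at every label distribution, in the worst case over hypothesis classes of a given size (Theorem 2). It matches our certificate whenever the rule depends only on which identities coincide (Theorem 3).
- We evaluate the optimal rate for same-identity tuples and for triplets under equally likely identities (Sect. 4). Certificates that depend only on the sum $\mathrm{KL}+\ln(1/\delta)$ turn out to be polynomially suboptimal.

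Section 1.1 discusses earlier work and Sect. 2 sets up the notation. Section 3 states the results, Sect. 4 applies them to metric learning, and Sect. 5 concludes. Proofs are in Appendix A.

### 1.1 Related Work

Ralaivola et al. [13] obtained PAC-Bayes bounds for dependent data through fractional covers. They also treat bipartite ranking, by conditioning on the sizes of the two classes. With many identities, conditioning on the labels changes the target, because it replaces the population weights of the identities by their sample weights. Van Elst and Ghoshdastidar [15] certify contrastive losses when positive pairs are supplied i.i.d. Ai et al. [1] remove the floor in Hoeffding-type inequalities for finite-population U-statistics, which leaves the order $n/m$ unchanged.

The closest work on our target quantity is by Vogel et al. [16]. They bound label-conditional pairwise risks uniformly over VC classes, with bounds that scale at least inversely with an assumed lower bound on the probability of a match. Hieu and Ledent [5] analyse supervised contrastive learning with very many classes. In biometrics, Fogliato et al. [4] study confidence intervals for a fixed matcher, and Khazem [9] studies distribution-free control of false accepts. To our knowledge, the optimal slack of a conditional certificate at a given identity distribution has not been determined before.

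Our tools are classical. Lemma 3 adapts Janson's lower-tail argument [7]; see [2] for related bounds on Poisson U-statistics. We use Talagrand's convex distance inequality [14] and the deletion method [8]. The functional $\Phi_2$ below is the one that governs the tails of Rademacher sums [12], and the maximal degrees $D_j$ are familiar from polynomial concentration [10]. The lower bounds use hidden probability mass, as in [3], and the second-moment method for mixtures [6]. What is new is the empirical certificate, with its separate treatment of complexity and confidence, and its optimality at each identity distribution.

## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ countable. The sample $S$ consists of points $z_i=(x_i,y_i)$, $i\in[n]$, drawn i.i.d. from an unknown distribution $\mathcal D$ with label marginal $\pi$. Throughout, $n\ge m\ge2$.

A *label rule* is a known symmetric function $\psi:\mathcal Y^m\to\{0,1\}$. We consider distributions with $\rho:=\mathbb E\,\psi(y_1,\dots,y_m)>0$. The rule is *identity-based* if $\mathcal Y$ is infinite and $\psi$ depends only on which of its arguments are equal. Examples are "all identities are equal", "all are different", and the triplet rule "exactly two of three are equal".

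Let $\ell(h,\cdot):\mathcal Z^m\to[0,1]$ be a symmetric measurable loss. A loss on ordered triplets is symmetrised by averaging over the admissible orders. We call an $m$-subset $e\subseteq[n]$ *selected* if $\psi(y_e)=1$, and write $M$ for the number of selected subsets. The conditional risk and its empirical version are

$$R(h)=\mathbb E\big[\ell(h,z_1,\dots,z_m)\mid\psi(y_1,\dots,y_m)=1\big],\qquad R_S(h)=\frac1M\sum_{e\text{ selected}}\ell(h,z_e).$$

Their averages under a posterior $\mathbb Q$ are $\mathfrak R(\mathbb Q)$ and $\mathfrak R_S(\mathbb Q)$. If $M=0$, we set $R_S=0$ and read any bound with $M$ in the denominator as the trivial bound 1. The choice $\psi\equiv1$ gives the risk studied in [17].

The prior $\mathbb P$ is independent of $S$, and we consider posteriors with finite KL divergence from it. We take $0<\delta\le1/40$, which includes the value used in [17], and put $L=\ln(1/\delta)$. The symbols $c$, $C$ and $\asymp$ refer to positive constants that depend only on $m$.

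### 2.1 Dependence via Degrees

For a nonempty $J\subseteq[n]$ with $|J|\le m$, let $\hat d(J)$ be the number of selected subsets containing $J$. For $p\in\{1,2\}$ and $K>0$, define

$$\hat\Phi_p(K)=\max\Big\{\sum_J w_J\,\hat d(J):\ 0\le w_J\le1,\ \sum_J w_J^p\le K\Big\}.$$

For integer $K$, $\hat\Phi_1(K)$ is the sum of the $K$ largest degrees. Up to constants, $\hat\Phi_2(K)$ adds to this $\sqrt K$ times the Euclidean norm of the remaining degrees.

For $1\le j\le m$, let $\hat D_j$ be the maximum over $a\in\mathcal Y^j$ of the number of $(m-j)$-subsets $F\subseteq[n]$ with $\psi(a,y_F)=1$. The labels in $a$ need not occur in the sample. The *insertion term*

$$\hat I(L)=\sum_{j=1}^m L^j\hat D_j$$

bounds the number of selected tuples that $L$ additional points could create. Both $\hat\Phi_p$ and $\hat I$ are functions of the observed labels alone.

We also need their population versions. Let $\Omega$ be the disjoint union of $\mathcal Y^1,\dots,\mathcal Y^m$, with the measure $\nu$ that equals $n^j\pi^{\otimes j}/j!$ on $\mathcal Y^j$. For $a\in\mathcal Y^j$ put

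$$d(a)=\frac{n^{m-j}}{(m-j)!}\,\mathbb E\,\psi(a,y_{j+1},\dots,y_m),\qquad D_j=\sup_{a\in\mathcal Y^j}d(a),\qquad T=\frac{n^m\rho}{m!}.$$

Then $T\asymp\mathbb EM$. Define

$$\Phi_p(K)=\sup\Big\{\int w\,d\;\mathrm d\nu:\ 0\le w\le1,\ \int w^p\,\mathrm d\nu\le K\Big\},\qquad I(L)=\sum_{j=1}^mL^jD_j .$$

By averaging over permutations, the weight $w$ may be taken symmetric.

## 3 Main Results

Our certificate rests on two lemmas. The first is a PAC-Bayes bound in terms of the unknown label distribution.

**Lemma 1.** *With probability at least $1-\delta$, for all $\mathbb Q$ and $K=\mathrm{KL}(\mathbb Q\|\mathbb P)+L$,*

$$T\,\mathfrak R(\mathbb Q)\le M\,\mathfrak R_S(\mathbb Q)+C\,\Phi_2(K),\qquad T\,\mathfrak R(\mathbb Q)\le 2M\,\mathfrak R_S(\mathbb Q)+C\,\Phi_1(K).$$

The second replaces the population quantities by observed ones. It involves no hypothesis, which is why the KL term never enters $\hat I$.

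**Lemma 2.** *With probability at least $1-\delta$, for $p\in\{1,2\}$ and all $K\ge L$,*

$$\Phi_p(K)\le C\big(\hat\Phi_p(K)+\hat I(L)\big),$$

*and moreover $M\le T+C(\hat\Phi_2(L)+\hat I(L))$ and $M\le4T+C\hat\Phi_1(L)$.*

**Theorem 1.** *For any label rule, any loss with values in $[0,1]$ and any $\mathcal D$ with $\rho>0$, the following holds with probability at least $1-\delta$. For all $\mathbb Q$, with $K=\mathrm{KL}(\mathbb Q\|\mathbb P)+L$,*

$$\mathfrak R(\mathbb Q)\le\mathfrak R_S(\mathbb Q)+C\,\frac{\hat\Phi_2(K)+\hat I(L)}{M},\tag{2}$$

$$\mathfrak R(\mathbb Q)\le8\,\mathfrak R_S(\mathbb Q)+C\,\frac{\hat\Phi_1(K)+\hat I(L)}{M}.\tag{3}$$

*Remark 1.* The certificate uses every selected tuple. It needs no knowledge of $\pi$, of $\rho$, or of the number of identities. Bound (3) is the fast-rate form, intended for small empirical risk. For $\psi\equiv1$ and $K\le n$, the last terms of (2) and (3) have the familiar orders $\sqrt{K/n}$ and $K/n$.

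### 3.1 A Lower Bound on All Certificates

A *problem of size $k$* consists of an input space, a class $\mathcal H$ of at most $k$ hypotheses, and a loss. A *certificate* is any rule, possibly randomised, that computes numbers $\Gamma_S(h)$, $h\in\mathcal H$, from the sample. It is *valid* if for every $\mathcal D$ with $\rho>0$,

$$\Pr\{R(h)\le\Gamma_S(h)\text{ for all }h\in\mathcal H\}\ge1-\delta .$$

Any empirical PAC-Bayes bound on $\mathfrak R$ gives a valid certificate: use the uniform prior and point-mass posteriors, for which $\mathrm{KL}\le\ln k$.

A certificate has *slack $\varepsilon$ at $\pi$* if, for every $\mathcal D$ with label marginal $\pi$ and every $h\in\mathcal H$,

$$\Pr\{\Gamma_S(h)\le R(h)+\varepsilon\}\ge1/2.\tag{4}$$

Let $\varepsilon^*(\pi)$ be the supremum, over problems of size $k$, of the infimum slack at $\pi$ among valid certificates. Define $\varepsilon_0^*(\pi)$ in the same way, but require (4) only when $R(h)=0$. These definitions allow a certificate to be tailored to $\pi$, provided that it remains valid everywhere.

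**Theorem 2.** *Let $K=\ln(k/\delta)$. For every label rule and every $\pi$ with $\rho>0$,*

$$\varepsilon^*(\pi)\ge c\min\Big\{1,\frac{\Phi_2(K)+I(L)}T\Big\},\qquad \varepsilon_0^*(\pi)\ge c\min\Big\{1,\frac{\Phi_1(K)+I(L)}T\Big\}.$$

*Both bounds already hold for classifiers $h:\mathcal X^m\to\{0,1\}$ with the 0–1 loss.*

### 3.2 Optimality for Identity-Based Rules

**Theorem 3.** *Let $\psi$ be identity-based and $K=\ln(k/\delta)$. For every $\pi$ with $\rho>0$,*

$$\varepsilon^*(\pi)\asymp\min\Big\{1,\frac{\Phi_2(K)+I(L)}T\Big\}.$$

*The single certificate (2), truncated at 1, attains this order at all such $\pi$ simultaneously.*

*Remark 2.* The insertion term is the price of not knowing $\pi$. If validity is required only for distributions with label marginal $\pi$, the optimal slack has order $\min\{1,\Phi_2(K)/T\}$, for every label rule. The upper bound follows from Lemma 1 and Eq. (10). The lower bound is Step 2 of the proof of Theorem 2, which never changes the label marginal.

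*Remark 3.* Call a family of certificates *sum-type* if $\Gamma_S(h)$ depends only on $S$, $h$ and $K=\ln(k/\delta)$, and is valid for all $k$ and $\delta$. This is the usual form of a PAC-Bayes bound, and it is the form of (1). Such a certificate is also valid for the class $\{h\}$ with failure probability $e^{-K}$. Step 1 of the proof of Theorem 2 uses a single hypothesis, so it gives worst-case slack at least $c\min\{1,I(K)/T\}$. Sum-type certificates therefore pay $I(K)$ where $I(L)$ suffices.

## 4 Examples with Application to Metric Learning

Write $B=\ln k$, so that $K=B+L$. Let $\mathcal Y$ be infinite and let $\pi$ be uniform on $N\ge2$ identities. The certificates of Theorem 1 are not told this.

### 4.1 Same-Identity Tuples

**Corollary 1.** *For the rule "all $m$ identities are equal", $T=n^m/(m!\,N^{m-1})$ and*

$$\varepsilon^*(\pi)\asymp\min\Big\{1,\sqrt{\frac Kn}+\sqrt{\frac KT}+\frac{L^m}T\Big\}.$$

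*If also $n^{m+1}\le N^m$, then*

$$\varepsilon_0^*(\pi)\asymp\min\Big\{1,\frac{B+L^m}T\Big\}.$$

In the last formula, the tuple size is the exponent of the confidence term, while the complexity enters linearly. An identity of probability about $L/n$ can escape the sample, and it accounts for about $L^m$ tuples. But the labels are the same for all hypotheses, so a larger class gives that identity no further chance to escape.

Table 1 lists the resulting sample sizes. For its first row, (1) applied to the loss $\ell\psi$ never bounds $\rho R(h)$ by less than $1-\exp(-K/\lfloor n/m\rfloor)$, and $\rho=N^{1-m}$. The second row follows from Remark 3 and $I(K)\ge K^m$.

**Table 1.** Number of points needed to certify the same-identity risk to a fixed, sufficiently small slack. Constants depend on $m$ and on that slack.

| Certificate | Sample size |
|---|---|
| Bound (1), even with $\rho$ known | $\Omega\big(N^{m-1}(B+L)\big)$ |
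| Any sum-type certificate | $\Omega\big(N^{1-1/m}(B+L)\big)$ |
| Theorem 1, which is optimal | $\Theta\big(B+N^{1-1/m}(B^{1/m}+L)\big)$ |

For pairs with $B=N$ and fixed $\delta$, the three rows have orders $N^2$, $N^{3/2}$ and $N$.

### 4.2 Triplets

**Corollary 2.** *For the rule "exactly two of three identities are equal",*

$$\varepsilon^*(\pi)\asymp\min\Big\{1,\sqrt{\frac Kn}+\frac{\sqrt{NK}}n+\frac{NL^2}{n^2}\Big\}.$$

This is the rate of Corollary 1 for pairs. Adding a negative to a positive pair costs only a constant factor, whereas adding a second positive changes the exponent of $N$.

## 5 Conclusions

For identity-based rules and fixed tuple size, we determined the optimal additive slack of a conditional risk certificate at every identity distribution. A fully empirical PAC-Bayes bound attains it. When the selected tuples are rare, the gain over (1) is polynomial, and part of that gain requires treating the KL term and the confidence term separately.

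The constants are not optimised, and we do not track their growth with $m$. We therefore make no claim about numerical tightness on benchmarks. Optimality of the fast-rate bound (3) is proved only in the sparse case of Corollary 1. For rules that are not identity-based, Theorems 1 and 2 hold, but we have not shown that they match.

## A Proofs

The functions $\Phi_p$ and $\hat\Phi_p$ are nondecreasing. Dividing the weights by $t\ge1$ gives

$$\Phi_p(tK)\le t\,\Phi_p(K),\qquad\hat\Phi_p(tK)\le t\,\hat\Phi_p(K).\tag{5}$$

In particular, they are continuous. Replacing $L$ by $L+C$ changes all terms in our bounds by at most constant factors. So for Lemmas 1 and 2 and Theorem 1, it suffices to obtain failure probability $Ce^{-L}$.

For a symmetric $f:\Omega\to[0,\infty)$, the definitions give

$$\frac{n^m}{m!}\,\mathbb E\Big[\psi(y_{[m]})\sum_{\emptyset\ne J\subseteq[m]}f(y_J)\Big]=\int f\,d\;\mathrm d\nu,\qquad \mathbb E\sum_{J\subseteq[n],\,1\le|J|\le m}f(y_J)\le\int f\,\mathrm d\nu.\tag{6}$$

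We begin with three auxiliary lemmas. For $1\le r\le m$ and a symmetric $g:\mathcal Z^r\to[0,1]$, let $U_g$ be the sum of $g$ over all $r$-subsets of the sample. Put $\mu_g=n^r\,\mathbb Eg/r!$ and

$$v_g(z)=\sum_{\emptyset\ne J\subseteq[r]}\frac{n^{r-|J|}}{(r-|J|)!}\,\mathbb E_{z'}\,g(z_J,z'),\qquad \omega_g(s)=\frac{n^r}{r!}\,\mathbb E\big[g\,\min\{1,sv_g\}\big],$$

where $z'$ consists of $r-|J|$ fresh points.

**Lemma 3.** *For $s>0$, $\mathbb E\exp\big(s(\mu_g-U_g-\omega_g(s))\big)\le2$. If $v_g\le v$ for a constant $v>0$, then for each $x>0$, with probability at least $1-2e^{-x}$,*

$$\mu_g\le2U_g+4vx.\tag{7}$$

*Proof.* Let $\eta$ be a Poisson process with intensity $n\mathcal D$, and let $U(\eta)$ be the sum of $g$ over its $r$-subsets. For $z\in\mathcal Z^r$, let $\Delta_z(\eta)$ be the increase in $U$ when the points of $z$ are added. Both $U$ and $\Delta_z$ are increasing in $\eta$.

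The multivariate Mecke equation [11, Theorem 4.4] gives $\mathbb E\Delta_z=v_g(z)$ and

$$\mathbb E[Ue^{-tU}]=\frac{n^r}{r!}\int g(z)\,\mathbb E[e^{-tU}e^{-t\Delta_z}]\,\mathcal D^r(\mathrm dz).$$

Bounded decreasing functions of a Poisson process are positively correlated [11, Theorem 20.4]. By this and Jensen's inequality, the inner expectation is at least $e^{-tv_g(z)}\,\mathbb Ee^{-tU}$. For $0\le t\le s$ we have $e^{-tv_g}\ge1-\min\{1,sv_g\}$, so

$$-\frac{\mathrm d}{\mathrm dt}\ln\mathbb Ee^{-tU}\ge\mu_g-\omega_g(s).$$

Integrating gives $\mathbb Ee^{-sU}\le e^{-s(\mu_g-\omega_g(s))}$.

The process has at most $n$ points with probability at least $1/2$. Since $U$ is increasing, $\mathbb Ee^{-sU_g}\le2\,\mathbb Ee^{-sU}$, which proves the first claim. For (7), take $s=1/(2v)$, so that $\omega_g(s)\le\mu_g/2$, and apply Markov's inequality. ∎

We use Talagrand's inequality [14, Theorem 4.1.1] in the following form. Let $\mathcal A\subseteq\mathcal Y^n$ have probability at least $1/2$. Then, with probability at least $1-2e^{-x}$ over the labels $y$, there is a random vector $y'\in\mathcal A$, whose law may depend on $y$, such that

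$$\sum_{i=1}^n\alpha_i^2\le4x,\qquad\text{where }\alpha_i=\Pr\{y_i'\ne y_i\mid y\}.\tag{8}$$

**Lemma 4.** *Let $f:\Omega\to[0,1]$ be symmetric and $x>0$. With probability at least $1-2e^{-x}$, there is $V\subseteq[n]$ such that, for $p\in\{1,2\}$,*

$$\sum_{J\cap V=\emptyset}f(y_J)\le4\int f\,\mathrm d\nu,\qquad\sum_{J\cap V\ne\emptyset}\hat d(J)\le C\,\hat\Phi_p(x).$$

*Proof.* By (6) and Markov's inequality, the set $\mathcal A=\{\sum_Jf(y_J)\le2\int f\,\mathrm d\nu\}$ has probability at least $1/2$. Take $y'$ from (8) and let $V=\{i:\alpha_i>1/(2m)\}$. Then $|V|\le16m^2x$.

If $J$ avoids $V$, then $y'_J=y_J$ with probability at least $1/2$. Hence $f(y_J)\le2\,\mathbb E_{y'}f(y'_J)$, and summing over $J$ gives the first claim. The second sum is at most $2^{m-1}\sum_{i\in V}\hat d(\{i\})\le2^{m-1}\hat\Phi_p(16m^2x)$. Now use (5). ∎

**Lemma 5.** *Let $K>0$, $s=K/\Phi_2(K)$ and $t=\Phi_1(K)/K$. Then*

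$$\int d\,\min\{1,sd\}\,\mathrm d\nu\le\Phi_2(K),\qquad\int_{\{d>t\}}d\;\mathrm d\nu\le\Phi_1(K).\tag{9}$$

*Proof.* Put $w=\min\{1,sd\}$, $W=\int wd\,\mathrm d\nu$ and $K'=\int w^2\,\mathrm d\nu$. If $K'\le K$, then $W\le\Phi_2(K)$ by definition. Otherwise $w\sqrt{K/K'}$ is feasible. Since $K'\le sW$, this gives $W\le\Phi_2(K)\sqrt{sW/K}=\sqrt{\Phi_2(K)W}$, and again $W\le\Phi_2(K)$.

If $\nu\{d>t\}>K$, the constant weight $K/\nu\{d>t\}$ on this set would give $\Phi_1(K)>Kt$, a contradiction. So the indicator of $\{d>t\}$ is feasible, which proves the second inequality. ∎

**Proof of Lemma 1.** Apply Lemma 3 to $g=\ell(h,\cdot)\psi$. Then $\mu_g=TR(h)$, $U_g=MR_S(h)$ and $v_g(z)\le\sum_Jd(y_J)$. Fix $K'>0$. We make two choices of $s$, neither depending on $h$.

(a) Let $s=K'/\Phi_2(K')$. Since $\min\{1,sv_g\}\le\sum_J\min\{1,sd(y_J)\}$, Eqs. (6) and (9) give $\omega_g(s)\le\Phi_2(K')$.

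(b) Let $t=\Phi_1(K')/K'$ and $s=2^{-m-1}/t$. Since $\min\{1,sv_g\}\le\frac12+\sum_J\mathbf 1[d(y_J)>t]$, the same equations give $\omega_g(s)\le\mu_g/2+\Phi_1(K')$.

For either choice, integrate the exponential inequality over $h\sim\mathbb P$ and apply Markov's inequality. The change of measure $\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^F$ shows that, with probability at least $1-2e^{-x}$, for all $\mathbb Q$,

$$\mathbb E_{\mathbb Q}[\mu_g-U_g-\omega_g(s)]\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+x}{s}.$$

Use this for every integer $i\ge1$, with $x=L+i$ and $K'=L+2i$. The total failure probability is at most $Ce^{-L}$. Given $\mathbb Q$, choose $i$ with $i-1\le\mathrm{KL}(\mathbb Q\|\mathbb P)<i$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)+x\le K'\le3K$. By (5), choices (a) and (b) give the two claims. ∎

We record one consequence of choice (a) with $K'=1$. Lemma 3 gives $\Pr\{\mu_g-U_g>(1+x)\Phi_2(1)\}\le2e^{-x}$, so $\mathbb E(\mu_g-U_g)_+\le3\Phi_2(1)$. As $\mathbb EU_g\le\mu_g$, the same bound holds for $\mathbb E(U_g-\mu_g)_+$. Applying this to $\ell$ and to the constant loss 1, we obtain

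$$\mathbb E|MR_S(h)-TR(h)|\le6\Phi_2(1),\qquad\mathbb E|M-T|\le6\Phi_2(1).\tag{10}$$

**Proof of Lemma 2.** *Step 1: $I(L)\le C\hat I(L)$.* We have $D_m=\hat D_m=1$. For each $j<m$, fix $a\in\mathcal Y^j$ with $d(a)\ge D_j/2$. The kernel $g=\psi(a,\cdot)$ has order $m-j$ and satisfies $\mu_g=d(a)$, $U_g\le\hat D_j$ and $v_g\le2^m\sum_{i>j}D_i$. By (7) with $x=L$, outside an event of probability $2e^{-L}$,

$$L^jD_j\le4L^j\hat D_j+2^{m+3}\sum_{i>j}L^iD_i .$$

Downward induction on $j$ proves the claim.

*Step 2: comparison of $\Phi_p$ with $\hat\Phi_p$.* Put $v=2^m\max_jD_j$ and $\theta=2^{m+5}vL$. Then $\theta\le CI(L)$, so Step 1 covers every $K$ with $\Phi_p(K)<\theta$.

If other values of $K\ge L$ remain, let $K_0$ be the smallest. Let $K_{i+1}$ be the smallest $K$ with $\Phi_p(K)\ge2\Phi_p(K_i)$, for as long as one exists. These numbers are deterministic. They satisfy $\Phi_p(K_i)\ge2^i\theta$ and, by (5), $K_i\ge2^iL$.

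For each $i$, fix a symmetric weight $w$ that is feasible for $K_i$ and has $\int wd\,\mathrm d\nu\ge\Phi_p(K_i)/2$. The kernel $g=2^{-m}\psi\sum_{\emptyset\ne J\subseteq[m]}w(y_J)$ is at most $\psi$, so $v_g\le v$. Apply (7) with $x=2^iL$, multiply by $2^m$ and use (6). This gives

$$\tfrac12\Phi_p(K_i)\le2\sum_Jw(y_J)\hat d(J)+2^{m+2}v\,2^iL\le2\sum_Jw(y_J)\hat d(J)+\tfrac18\Phi_p(K_i).$$

Next apply Lemma 4 with $f=w^p$ and the same $x\le K_i$. Splitting the sum according to whether $J$ meets $V$,

$$\sum_Jw(y_J)\hat d(J)\le\hat\Phi_p(4K_i)+C\hat\Phi_p(K_i).$$

Thus $\Phi_p(K_i)\le C\hat\Phi_p(K_i)$ for all $i$, outside an event of probability $\sum_i4e^{-2^iL}\le Ce^{-L}$. For any $K\ge K_0$, take the last $K_i\le K$. Then $\Phi_p(K)\le2\Phi_p(K_i)\le C\hat\Phi_p(K)$.

*Step 3: the bounds on $M$.* By (10), the set $\mathcal A=\{M\le T+12\Phi_2(1)\}$ has probability at least $1/2$. Take $y'$ from (8) with $x=L$. A subset selected under $y$ is also selected under $y'$, unless it contains an index where they differ. Averaging over $y'$ gives

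$$M\le T+12\Phi_2(1)+\sum_i\alpha_i\,\hat d(\{i\})\le T+12\Phi_2(L)+\hat\Phi_2(4L).$$

Step 2 now gives the first bound on $M$. The second is Lemma 4 with $x=L$, taking $f=\psi$ on $\mathcal Y^m$ and $f=0$ elsewhere. ∎

**Proof of Theorem 1.** Since $0\le\mathfrak R(\mathbb Q)\le1$, we have

$$M\mathfrak R(\mathbb Q)\le T\mathfrak R(\mathbb Q)+(M-T)_+,\qquad M\mathfrak R(\mathbb Q)\le4T\mathfrak R(\mathbb Q)+(M-4T)_+ .$$

Bound $T\mathfrak R(\mathbb Q)$ by the first and second inequality of Lemma 1, respectively. Then apply Lemma 2 and divide by $M$. ∎

**Proof of Theorem 2.** It suffices to prove the lower bounds with $I$ and with $\Phi_p$ separately. In both constructions the loss is $\mathbf 1[h\ne\psi]$, which equals $1-h$ on selected tuples.

*Step 1: the insertion term.* Suppose first that $L\le2n$. Choose $j$ and $a\in\mathcal Y^j$ with $L^jd(a)\ge I(L)/(2m)$, and put $\gamma=L/(4n)\le1/2$. Let $\mathcal X=\{0,1\}$. The class consists of one classifier $h$, which outputs 0 exactly when one of its inputs is 1.

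Under $\mathcal D_0$, let $x=0$ and $y\sim\pi$, so that $h$ has risk zero. Under $\mathcal D_1$, a point is drawn from $\mathcal D_0$ with probability $1-\gamma$. Otherwise it is $(1,a_i)$, with $i$ uniform on $[j]$.

Under $\mathcal D_1$, a tuple is selected and misclassified with probability

$$\beta\ge(\gamma/m)^j\,2^{-m}\,\mathbb E_\pi\psi(a,y_{j+1},\dots,y_m)\ge c\,\rho\,I(L)/T,$$

where $\rho$, $I$ and $T$ refer to $\pi$. It is selected and correctly classified with probability at most $\rho$. The conditional risk under $\mathcal D_1$ is therefore

$$r\ge\frac{\beta}{\beta+\rho}\ge c\min\{1,I(L)/T\}.$$

If $L>2n$, take instead $\gamma=1/2$, $j=m$ and any $a$ with $\psi(a)=1$. Then $r\ge c$.

In both cases $\mathcal D_1^n\ge(1-\gamma)^n\mathcal D_0^n\ge\sqrt\delta\,\mathcal D_0^n$ as measures. A certificate with slack below $r$ reports a value below $r$ with probability at least $1/2$ under $\mathcal D_0$. It then does so with probability at least $\sqrt\delta/2>\delta$ under $\mathcal D_1$, so it is not valid. This bounds both $\varepsilon^*$ and $\varepsilon_0^*$.

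*Step 2: the degree term.* Take $p=2$ for $\varepsilon^*$ and $p=1$ for $\varepsilon^*_0$. By (5), there are $j\in[m]$ and a symmetric $w:\mathcal Y^j\to[0,1]$ such that

$$\int_{\mathcal Y^j}w^p\,\mathrm d\nu\le\frac K{100},\qquad\int_{\mathcal Y^j}wd\,\mathrm d\nu\ge\frac{\Phi_p(K)}{200m}.$$

Define functions $q_0\le q_1$ on $\mathcal Y^j$ by

$$(q_0,q_1)=\Big(\frac{1-w}2,\frac12\Big)\ \text{ if }p=2,\qquad(q_0,q_1)=\Big(0,\frac w2\Big)\ \text{ if }p=1 .$$

In both cases, the likelihood ratio of $\mathrm{Ber}(q_0)$ to $\mathrm{Ber}(q_1)$ has second moment at most $1+w^p$ under $\mathrm{Ber}(q_1)$. Put $r_b=\mathbb E[q_b(y_{[j]})\mid\psi(y_{[m]})=1]$. Then

$$\Delta:=r_1-r_0=\frac{1}{2\binom mjT}\int_{\mathcal Y^j}wd\,\mathrm d\nu\ge c\,\frac{\Phi_p(K)}T.$$

We construct a problem in which each $j$-subset of the sample reveals one such Bernoulli variable per hypothesis, and nothing more is revealed. Let $G$ be a large integer. A point has a *tag* $(y,t)$, where $y\sim\pi$ is its label and $t$ is independent and uniform on $[G]$.

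For each $i\in[k]$ and each $j$-element set $A$ of possible tags, fix a bit $\xi_{i,A}$. Split it into $j$ binary *shares* whose sum modulo 2 is $\xi_{i,A}$, and give one share to each tag in $A$. The input $x$ of a point consists of its tag and all shares held by that tag.

The classifier $h_i$ outputs 1 if its $m$ inputs do not have distinct values of $t$. Otherwise it takes the set $A$ of the $j$ tags with the smallest values of $t$, adds their shares to recover $\xi_{i,A}$, and outputs $1-\xi_{i,A}$. The input space and the classifiers do not depend on the values of the shares. Each assignment of shares defines a distribution with label marginal $\pi$.

Now draw the bits independently, and draw their shares uniformly subject to the required sums. Under $P_*$, every $\xi_{i,A}$ has mean $q_1(y_A)$. Under $P_i$, the bits with first index $i$ have mean $q_0(y_A)$ instead. We use the same symbols for the joint laws of the shares and the sample.

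The risk of each classifier is now random. Its first two moments are the probabilities of an error on one selected tuple and on both of two independent selected tuples. The values of $t$ in these tuples are all distinct except with probability at most $2m^2/G$. So the moments are within $2m^2/G$ of $r_b$ and $r_b^2$, where $q_b$ is the mean function of that classifier's bits. For large $G$, Chebyshev's inequality shows that all $k$ risks are within $\Delta/4$ of their values $r_b$ with probability at least $1-\delta$. When $p=1$, the risk of $h_i$ under $P_i$ is exactly zero.

Suppose that a valid certificate has slack below $\Delta/2$, and let

$$E=\{\Gamma_S(h_i)<r_1-\Delta/4\text{ for some }i\}.$$

Validity gives $P_*(E)\le2\delta$. The slack condition gives $P_i(E)\ge\frac12-\delta$ for every $i$.

Let $E'$ be the event that $\sum_{|J|=j}w(y_J)^p\le K/4$. By (6) and Markov's inequality, it has probability at least $0.96$. Hence $P_i(E\cap E')\ge0.435$.

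Condition on the sampled tags. If some tag of $A$ is not sampled, the observed shares for $A$ are independent uniform bits under all our laws. The likelihood ratio $Z_i$ of the sample under $P_i$ to that under $P_*$ is thus a product of Bernoulli likelihood ratios, one for each fully sampled $A$. Under $P_*$, the $Z_i$ are conditionally independent with mean 1. On $E'$, their conditional second moments are at most $e^{K/4}$. By Cauchy–Schwarz,

$$\frac1k\sum_iP_i(E\cap E')=\mathbb E_*\Big[\mathbf 1_{E\cap E'}\frac1k\sum_iZ_i\Big]\le2\delta+\sqrt{\frac{2\delta\,e^{K/4}}k}=2\delta+\sqrt2\,e^{-3K/8}.$$

Since $e^{-K}\le\delta\le1/40$, the right side is below $0.41$. This contradiction shows that the slack is at least $\Delta/2$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2. For the upper bound, we estimate the expectations of the empirical terms in (2).

*Step 1: $\mathbb E\hat\Phi_2(K)\le C\Phi_2(K)$.* Let $s=K/\Phi_2(K)$. For $w\in[0,1]$ and $u\ge0$ we have $wu\le w^2/s+u\min\{1,su\}$, as one sees by considering $su\ge w$ and $su<w$. Therefore

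$$\hat\Phi_2(K)\le\Phi_2(K)+\sum_{|e|=m}\psi(y_e)\sum_{\emptyset\ne J\subseteq e}\min\{1,s\hat d(J)\}.$$

Classifying the selected subsets that contain $J$ by their intersection with $e$ gives

$$\mathbb E[\hat d(J)\mid y_e]\le\sum_{J\subseteq J'\subseteq e}d(y_{J'}).$$

By Jensen's inequality, subadditivity of $\min\{1,\cdot\}$, (6) and (9), the double sum has expectation at most $2^m\Phi_2(K)$.

*Step 2: $\mathbb E\hat I(L)\le C(\Phi_2(L)+I(L))$.* Here we use that $\psi$ is identity-based.

Let $\sigma$ be a pattern of equalities among $|\sigma|$ labels, where $1\le|\sigma|\le m$. Let $N_\sigma$ count the $(m-|\sigma|)$-subsets $F\subseteq[n]$ for which $\psi(b,y_F)=1$ when $b$ has pattern $\sigma$ and shares no label with $y_F$. This does not depend on the choice of $b$. Since $\mathcal Y$ is infinite, we can choose a fixed $b$ whose labels have arbitrarily small probability. It follows that $\mathbb EN_\sigma\le D_{|\sigma|}$. By Step 1 applied with $K=L$, it suffices to prove

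$$\hat I(L)\le C\,\hat\Phi_2(L)+C\sum_\sigma L^{|\sigma|}N_\sigma.\tag{11}$$

Put $\lambda=\lceil L\rceil$. Call an identity *large* if it occurs at least $m(\lambda+m)$ times in the sample, and *small* otherwise. Fix $a\in\mathcal Y^j$, and let $\mathcal F$ be the family of $(m-j)$-subsets $F$ with $\psi(a,y_F)=1$. For each large entry $a_i$, choose a set $V_i$ of $\lambda+m$ sample indices with label $a_i$, so that these sets are pairwise disjoint. Given $F$, the entry $a_i$ can be replaced by a sample point of $V_i\setminus F$ in at least $\lambda$ ways.

If all entries of $a$ are large, replacing all of them produces a selected subset that meets $V_1$. Each such subset arises in at most $m^m$ ways. Hence

$$\lambda^j|\mathcal F|\le m^m\sum_{i\in V_1}\hat d(\{i\})\le C\hat\Phi_2(L).$$

Otherwise $a$ has $u\ge1$ small entries. At most $CL$ sample points carry their labels. Let $F_0$ be the part of $F$ among these points. For each size $r$ there are at most $CL^r$ choices of $F_0$. Fix one, and let $\sigma$ be the pattern formed by the small entries of $a$ together with $y_{F_0}$, so that $|\sigma|=u+r$.

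The set $F\setminus F_0$, together with replacements for the $j-u$ large entries, carries none of these small labels. It is therefore counted by $N_\sigma$, and it arises in at most $m^m$ ways. So at most $m^m\lambda^{u-j}N_\sigma$ members of $\mathcal F$ have this $F_0$. Summing over $F_0$ gives $L^j|\mathcal F|\le C\sum_\sigma L^{|\sigma|}N_\sigma$. Maximising over $a$ and summing over $j$ proves (11).

*Step 3: the slack.* Let $\Gamma_S(h)$ be the right side of (2) for the point mass at $h$, with $K=\ln(k/\delta)$, truncated at 1. It is valid by Theorem 1. Moreover,

$$M\big(\Gamma_S(h)-R(h)\big)\le|MR_S(h)-TR(h)|+|M-T|+C\big(\hat\Phi_2(K)+\hat I(L)\big).$$

By (10), Steps 1 and 2, and Markov's inequality, the right side is at most $C(\Phi_2(K)+I(L))$ with probability at least $3/4$. If $\Phi_2(K)\le T/48$, then (10) also gives $M\ge T/2$ with probability at least $3/4$, and the claim follows. If $\Phi_2(K)>T/48$, the trivial slack 1 already has the required order. ∎

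**Proof of Corollaries 1 and 2.** By Cauchy–Schwarz, $\Phi_2(K)^2\le K\int d^2\,\mathrm d\nu$. Conversely, suppose that $d\asymp T/u$ on a set of $\nu$-measure of order $u$. A constant weight on that set gives $\Phi_2(K)/T\ge c\min\{1,\sqrt{K/u}\}$.

For same-identity tuples, put $\lambda=n/N$, so that $T\asymp N\lambda^m$. On $\mathcal Y^j$, the function $d$ has order $\lambda^{m-j}$ on a set of measure of order $N\lambda^j$, and vanishes elsewhere. Thus $\int d^2\,\mathrm d\nu\asymp T^2(1/n+1/T)$, and the levels $j=1$ and $j=m$ give the matching lower bounds on $\Phi_2$. Also $I(L)/T\asymp L/n+L^m/T$. The term $L/n$ is dominated by $\sqrt{K/n}$ after truncation at 1, so Theorem 3 gives the first formula.

For the second formula, the lower bound follows from Theorem 2, since $\Phi_1(K)\ge\min\{K,T\}$ and $I(L)\ge L^m$. If $n^{m+1}\le N^m$, then with probability at least $5/6$ no identity occurs more than $m$ times. On this event all degrees are at most 1, so $\hat\Phi_1(K)\le K$ and $\hat I(L)\le CL^m$.

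Here $T\le n$, so $\Phi_2(1)\le C\sqrt T$. By (10), $M\ge T/2$ with probability at least $3/4$ once $T$ exceeds a constant. For smaller $T$ the claimed upper bound is trivial. Finally, $R(h)=0$ implies $R_S(h)=0$ almost surely, so (3) gives the upper bound.

For triplets, put $P=n^2/N$, so that $T\asymp nP$. Single labels have measure $n$ and degree of order $P$. Equal pairs have measure of order $P$ and degree of order $n$. Unequal pairs and triples contribute $O(P^2+nP)$ to $\int d^2\,\mathrm d\nu$. Hence

$$\Phi_2(K)/T\asymp\min\{1,\sqrt{K/n}+\sqrt{K/P}\},\qquad I(L)\asymp LP+L^2n+L^3 .$$

If $L\le n$, then $I(L)/T\asymp L/n+L^2/P$. If $L>n$, the degree term alone has order 1. Theorem 3 completes the proof. ∎
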